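# Limiting Preferences of Gradient Descent and Boosting with Exact Line Search Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear preference model can be learned from consistent pairwise comparisons by minimising the logistic or exponential loss. With small steps, gradient descent converges in direction to the maximum margin vector. Its limiting preferences, and those shared by all rescalings of the features, can therefore be computed. In this paper we show that with exact line search they cannot, even for a fixed number of features and for inputs on which every rescaling gives the same maximum margin vector.

It is undecidable whether training from zero converges in direction to that vector. This holds for gradient descent, for gradient descent with changing rescalings of bounded ratio, for cyclic coordinate descent, and for boosting with real-valued features. Moreover, coordinate descent and boosting can converge on rational inputs to a direction that is not computable. For cyclic coordinate descent, the positive numbers that arise as limiting ratios of two weights are exactly the limit-computable ones.

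## 1 Introduction

A preference learning system usually sees only a few comparisons between alternatives, and many weight vectors are compatible with them. What it infers depends on how it chooses among these vectors. The maximum margin choice [Joachims, 2002] is sensitive to the units of the features. Wilson and Montazery [2016] therefore keep only the preferences that hold under every rescaling. They show how to compute this relation and characterise when rescaling makes no difference; see also [Montazery and Wilson, 2021].

The choice is often left instead to a training algorithm. On consistent inputs the logistic and exponential losses have no minimiser, so the weights grow without bound. The direction in which they grow is called the *implicit bias* of the algorithm. For small-step gradient descent it is the maximum margin direction [Soudry *et al.*, 2018]. There are related results for boosting with shrinkage [Telgarsky, 2013] and steepest descent in other norms [Gunasekar *et al.*, 2018]. AdaGrad, which adjusts the scales while it runs, reaches the maximum margin direction for some rescaling [Qian and Qian, 2019]. One might thus hope that quantifying over rescalings accounts for such algorithms in general, or at least that their limits have some computable description.

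Several limitations are known. AdaBoost can cycle and miss the maximum margin [Rudin *et al.*, 2004], and the bias of Adam depends on its learning rate schedule [Gronich and Vardi, 2026]. For some non-convex models, natural classes of regularisers cannot express the bias [Razin and Cohen, 2020; Vardi and Shamir, 2021]. Exact line search can fail to converge on specially constructed smooth convex functions [Bolte and Pauwels, 2022]. Closest to our results, online gradient descent can simulate polynomial-space computations [Chatziafratis *et al.*, 2019], and learning dynamics in games can be Turing complete [Andrade *et al.*, 2023]. We know of no earlier undecidability result for the limiting predictions of a linear model trained on one of these two convex losses.

In this paper we show that no computable description exists when steps are chosen by exact line search. We construct inputs on which the maximum margin vector has equal weights under every rescaling, while the training algorithm executes an arbitrary program. For gradient descent, this makes convergence to the maximum margin direction undecidable. Coordinate descent and boosting, in the forms defined below, are invariant to rescaling. For them we can also make the weights converge in direction, to a limit chosen by the program. The results apply equally to linear classification without an intercept, where an input is a feature vector multiplied by its label.

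Simulating machines by piecewise linear maps is classical [Koiran *et al.*, 1994; Siegelmann and Sontag, 1995], as is storing counters as exponents [Henzinger *et al.*, 1998]. Our contribution is to make descent on these convex losses carry out such a simulation indefinitely.

Section 2 defines the methods and states the results. Section 3 encodes programs by recurrences that tolerate errors, and Section 4 turns these recurrences into preference inputs. Section 5 completes the proofs and gives the consequences for inference.

## 2 Preference Learning with Exact Line Search

In this section we define the training methods and the preference relation that a run induces.

### 2.1 Some Terminology

We write $e_j$ for the $j$th unit vector, $\mathbf 1$ for the all-ones vector, $\odot$ for pointwise multiplication, $|w|$ for the Euclidean norm and $\|w\|$ for the maximum norm. Distances between vectors are in the maximum norm. A sequence $w_t$ *converges in direction* to $v$ if $w_t/|w_t|\to v/|v|$.

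A *program* is a Turing machine run on the empty input, identified with its index $p\in\mathbb N$. It may print dyadic rationals in $[0,1)$, and it may halt. A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable [Specker, 1949].

### 2.2 Rescale-Optimal Vectors

The *preference inputs* form a finite list $\Lambda$ of vectors in $\mathbb Q^n$, with repetitions allowed. A preference for alternative $\alpha$ over $\beta$ contributes $\alpha-\beta$. We call $\Lambda$ *consistent* if
$$G(\Lambda)=\{w:\lambda\cdot w\ge1\text{ for all }\lambda\in\Lambda\}$$
is non-empty. The maximum margin vector is the element of $G(\Lambda)$ with least Euclidean norm.

Following [Wilson and Montazery, 2016], a vector is *rescale-optimal* if it minimises $|\tau\odot w|$ over $G(\Lambda)$ for some strictly positive $\tau$. We write $\alpha\gg_\Lambda\beta$ if $w\cdot\alpha>w\cdot\beta$ for every rescale-optimal $w$. We need only the following special case of their Theorem 2.

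**Lemma 1** *Let $M>0$. Suppose that $Me_j\in\Lambda$ for all $j$, and $\lambda\cdot\mathbf 1\ge M$ for all $\lambda\in\Lambda$. Then $\Lambda$ is consistent, and $\mathbf 1/M$ is its only rescale-optimal vector.*

**Proof:** We have $\mathbf 1/M\in G(\Lambda)$, and every coordinate of every element of $G(\Lambda)$ is at least $1/M$. □

### 2.3 The Training Methods

Fix either the exponential loss $\ell(s)=e^{-s}$ or the logistic loss $\ell(s)=\ln(1+e^{-s})$. Let $\psi=-\ell'$ and $L(w)=\sum_{\lambda\in\Lambda}\ell(\lambda\cdot w)$. In both cases $\ell$ is strictly convex, and
$$\tfrac12e^{-s}\le\ell(s)\le e^{-s},\qquad \tfrac12e^{-s}\le\psi(s)\le e^{-s}\qquad(s\ge0).\tag{1}$$

**Definition 1 (run)** *A run starts at $w_0=\mathbf 0$. At step $t\ge1$ it chooses a direction $d$, and $w_t$ minimises $L$ on the line $w_{t-1}+\mathbb Rd$. The run is well defined if all these minimisers exist. It prefers $\alpha$ to $\beta$ in the limit if $w_t\cdot\alpha>w_t\cdot\beta$ for all sufficiently large $t$.*

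*Rescaled descent with bound $\kappa$* takes $d=-\tau\odot\tau\odot\nabla L(w_{t-1})$, where $\tau$ is strictly positive and $\tau(i)\le\kappa\tau(j)$ for all $i,j$. This is a gradient step on features rescaled by $\tau$. The rescaling may change arbitrarily between steps. Ordinary gradient descent is the case $\kappa=1$.

The *coordinate methods* take $d=e_j$, with $j$ chosen by one of three rules:

- *Cyclic:* $j\equiv t\pmod n$.
- *Greedy:* $j$ gives the greatest decrease of $L$.
- *Edge:* $j$ maximises $|\partial_jL(w_{t-1})|/\max_{\lambda\in\Lambda}|\lambda(j)|$.

For the exponential loss, the last two are forms of AdaBoost and RankBoost with real-valued features and optimal steps [Schapire and Singer, 1999; Freund *et al.*, 2003]. All three are invariant to rescaling: multiplying a feature by a positive number divides its weight by that number at every step.

### 2.4 The Main Results

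**Theorem 1** *Fix the loss and $\kappa\ge1$. There exist $n$, alternatives $\alpha,\beta\in\mathbb Q^n$, and an algorithm that maps each program $p$ to a consistent list $\Lambda$ in $\mathbb Q^n$ with the following properties. The only rescale-optimal vector is a positive multiple of $\mathbf 1$, and $\alpha\gg_\Lambda\beta$. For every run of a coordinate method, or of rescaled descent with bound $\kappa$:*

*(i) the run is well defined and $L(w_t)\to0$;*

*(ii) if $p$ does not halt, then $w_t$ converges in direction to $\mathbf 1$;*

*(iii) if $p$ halts, then the direction of $w_t$ is eventually bounded away from that of $\mathbf 1$, and $w_t\cdot\beta>w_t\cdot\alpha$ for all sufficiently large multiples $t$ of $n$.*

For the coordinate methods, a promise of convergence does not help.

**Theorem 2** *Fix the loss. There exist an even $n$, a rational $\gamma>0$, and an algorithm that maps each program $p$ to a consistent list $\Lambda$ in $\mathbb Q^n$ with the following properties. The only rescale-optimal vector is a positive multiple of $\mathbf 1$. The three coordinate methods have the same well-defined run, and $L(w_t)\to0$. If $p$ prints an infinite sequence converging to $\theta$, then this run converges in direction to*
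$$(1+\gamma\theta,\ 1,\ 1+\gamma\theta,\ 1,\ \ldots,\ 1+\gamma\theta,\ 1).$$

**Example 1:** Consider the inputs $Me_2+c$ and $Me_2-c$, where $c(1)=1$ and $c(2)=0$. Their exponential loss is $2e^{-Mw(2)}\cosh(c\cdot w)$. Minimising over $w(1)$ solves $c\cdot w=0$, and so writes a linear function of the other weights into coordinate 1. The gradient is then parallel to $e_2$, so the next step changes coordinate 2.

We will use such inputs for every coordinate. For large $M$, the ones that matter at a given step are singled out by the weight that has waited longest, because it is the smallest. A third input supplies a non-linear operation.

## 3 Running a Program on a Noisy Recurrence

A line search will perform its intended operation only up to a bounded error. We first construct a computation that tolerates such errors.

### 3.1 A Piecewise Linear Machine

A *circuit* is a finite sequence of gates. Each computes either $v$ or $\min(0,v)$, where $v$ is a rational linear combination of the inputs and earlier gates. Circuits can take minima, since $\min(a,b)=a+\min(0,b-a)$.

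**Lemma 2** *There exists $m$ such that, for each rational $\rho\in(1,2)$, some circuit computes a map $F:\mathbb R^m\to\mathbb R^m$ with the property below. The number of gates is independent of $\rho$.*

*Given a program $p$ and an integer $E\ge1$, one can compute $\bar y\in\mathbb Q^m$ such that the following hold whenever*
$$\|y_0-\bar y\|\le E,\qquad \|y_{k+1}-F(y_k)\|\le E\quad(k\ge0).$$
*Here $u_k=y_k(1)$, $o_k=y_k(2)$ and $U_k=u_0+\dots+u_k$.*

*(i) $u_k\ge\max(k+1,u_0/2)$ and $\|y_k\|\le Cu_k$, for an absolute constant $C$. The ratios $u_0/\bar y(1)$ and $u_{k+1}/u_k$ lie in $[\rho^{-3},\rho^3]$.*

*(ii) $u_k/U_k$ tends to $1-\rho^{-2}$ if $p$ halts, and to $0$ otherwise.*

*(iii) If $p$ prints an infinite sequence converging to $\theta$, then $o_k/u_k\to\theta$.*

**Proof:** Counter machines can simulate Turing machines [Minsky, 1967]. Fix one that simulates $p$ when started with $p$ in its first counter and zero in the others. Each step depends on the control state $q\in\{1,\dots,Q\}$ and on which counters are zero, and changes each counter by at most one. If $p$ halts, the machine loops in a halting state.

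Add two registers $o$ and $r$, initially zero. To print a number, the machine sets $r:=0$, performs $r:=(r+b)/2$ for each binary digit $b$ from least to most significant, and sets $o:=r$.

Next, slow the machine down using two further counters $I$ and $T$, initially zero. In one *tick*, if $T>0$, we only decrement $T$. Otherwise the tick is *active*: we perform one machine step, increment $I$, and set $T:=I$ unless the machine has halted.

Represent a configuration by the vector
$$u\,(1,\ o,\ r,\ q,\ \rho^{-a_1},\rho^{-a_2},\ldots),$$
where the $a_i$ are all the counters, including $I$ and $T$. An active tick multiplies $u$ by $\rho^2$, and other ticks leave $u$ unchanged. A *case* $\omega$ consists of a control state and a specification of which counters are zero. In each case, a tick is given by a rational linear map $A_\omega$. We compute the new control entry from $u$ alone.

Associate with $\omega$ the cone $Z_\omega$ defined by the following conditions, where $u\ge0$ is the first entry:

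- the two register entries lie in $[-2u,2u]$;
- the control entry is within $u/3$ of $qu$;
- the entry of each zero counter lies in $[(2+\rho^{-1})u/3,\ 2u]$;
- the entry of each non-zero counter lies in $[0,\ (1+2\rho^{-1})u/3]$.

Distinct cones meet only at $\mathbf 0$. Let $V_\omega(y)$ be the sum of the amounts by which $y$ violates the inequalities of $Z_\omega$, and define
$$F(y)(i)=\min_\omega\big((A_\omega y)(i)+HV_\omega(y)\big).$$
On the unit vectors of any other cone, $V_\omega$ has a positive minimum. Hence, for a large enough integer $H$, the map $F$ agrees with $A_\omega$ on each $Z_\omega$. It has a circuit whose size is independent of $\rho$.

Let $\bar y$ represent the initial configuration with $u=\bar u$. In the exact computation, after $k$ ticks, write $I_k$ for the value of $I$ and $\bar u_k=\bar u\rho^{2I_k}$ for the first entry. Every counter is at most $p+I_k$. Thus the first entry and all counter entries are at least $\bar u\rho^{I_k-p}$. Put
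$$\epsilon_k=E\rho^{p-I_k}/\bar u.$$
At most $i+1$ indices $k$ have $I_k=i$. Therefore $\sum_k\epsilon_k$ converges, and we can compute $\bar u$ making the sum as small as we wish.

We claim that $y_k$ always lies in the cone of the correct case. Suppose this holds before tick $k$. The first entry and each counter entry are always updated to a positive multiple of one such entry. Their relative errors at tick $k$ are consequently at most $\sum_{i\le k}\epsilon_i$. The control entry is recomputed from the first entry. After division by $\bar u_i$, the registers undergo the machine's operations with the digit 1 replaced by $u_i/\bar u_i$, and with an added error of at most $\epsilon_{i+1}$ per tick. For large $\bar u$, these estimates put $y_k$ in the correct cone, proving the claim.

It follows that $u_k/\bar u_k$ stays close to 1 and converges. Also $k+1\le(I_k+1)^2$. Increasing $\bar u$ if necessary gives (i).

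If $p$ halts, all late ticks are active, so $u_k/U_k\to1-\rho^{-2}$. Otherwise, $\bar u_0+\dots+\bar u_k\ge I_k\bar u_k/\rho^2$ and $I_k\to\infty$. This proves (ii).

Finally, each printed number is built afresh from zero. Its error in $o_k/u_k$ is bounded by a constant times the tail of $\sum_i\epsilon_i$ starting at that reset. This proves (iii). □

### 3.2 Recurrences and Staircases

From now on, $n\ge30$ is even and coordinates are indexed modulo $n$. Let $\mathbf 1_{\rm odd}$ be the indicator vector of the odd coordinates. Given a sequence $x_1,x_2,\ldots$, let $X_t$ hold its latest $n$ terms: $X_t(s)=x_s$ for $t-n<s\le t$, where $x_0=0$.

**Definition 2 (recurrence)** *A recurrence consists of functions*
$$f_j(w)=\phi_j\cdot w+\min(0,\chi_j\cdot w)\qquad(j=1,\dots,n),$$
*where $\phi_j,\chi_j\in\mathbb Q^n$ vanish at coordinates $j,j+1,j+2$. Put $c_j=e_j-\phi_j$. We require $c_j\cdot\mathbf 1=\chi_j\cdot\mathbf 1=0$. A solution with initial values $\bar x_1,\dots,\bar x_{n-1}$ is any sequence satisfying*
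$$|x_t-\bar x_t|\le2\quad(t<n),\qquad |x_t-f_t(X_{t-1})|\le2\quad(t\ge n).$$

A term is *read* by a vector if that vector has a non-zero coefficient on it. A term becomes *spent* when some $\chi_t$ reads it. We use two types of recurrence, one for each theorem.

- In *type 1*, a spent term is never read at a later step.
- In *type 2*, $c_j\cdot\mathbf 1_{\rm odd}=\chi_j\cdot\mathbf 1_{\rm odd}=0$ for all $j$.

**Definition 3 (regular solution)** *A triple $(z,g,\delta)$ is admissible if $g\ge1$, $z\ge ng$, and either $\delta=0$ (type 1) or $-2g\le\delta\le z$ (type 2). The staircase $S_j(z,g,\delta)$ is the vector whose coordinate $j+i$ equals*
$$z+ig+\delta\,\mathbf 1_{\rm odd}(j+i)\qquad(i=1,\dots,n).$$
*A solution is regular if, for every $t\ge n$, there is an admissible triple $(z_t,g_t,\delta_t)$ with*
$$\|X_t-S_t(z_t,g_t,\delta_t)\|\le g_t/400,\qquad \|X_{t+1}-S_{t+1}(z_t+g_t,g_t,\delta_t)\|\le g_t/400.$$

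The next result stores the machine in small deviations from a staircase.

**Proposition 1** *For each type there exist $n$, a recurrence of that type, and rationals $\gamma,\eta>0$ with the following property. Given $p$, one can compute rational initial values, all at least 2, for which every solution is regular, with triples such that $z_t\to\infty$ and:*

*(i) if $p$ does not halt, then $g_t/z_t\to0$;*

*(ii) if $p$ halts, then $g_t\ge\eta z_t$ for all large $t$;*

*(iii) for type 2, if $p$ prints an infinite sequence converging to $\theta$, then $\delta_t/z_t\to\gamma\theta$.*

**Proof:** We use the circuit of Lemma 2 and a large integer $D$. The value of $n$ will depend on neither $\rho$ nor $D$.

*The rules.* Sweep $k\ge0$ consists of times $kn+1,\dots,kn+n$. Call its even times *slots* $1,\dots,N$, where $N=n/2$, and write $Y_i$ for the term in slot $i$. The *content* of that slot is
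$$Y_i-Y_1-(i-1)(Y_2-Y_1).$$
To *store* $v$ in a slot is to use the rule that makes its content equal to $v$.

The state $y_k$ left by sweep $k$ is read from the $m$ slots preceding slot $N-2$, relative to the line through slots $N-2$ and $N-1$. Its entries are thus
$$Y_i-Y_{N-1}-(i-N+1)(Y_{N-1}-Y_{N-2}).$$

Slots 1 and $N$ use the rule $x_t=2x_{t-2}-x_{t-4}$. The remaining slots of sweep $k+1$ are filled in this order.

1. Slot 2 uses $Y_2=Y_1+Du_k$, where $u_k=y_k(1)$.
2. The next $m$ slots store $y_k$.
3. The following slots evaluate the circuit for $F$ on these contents, and one further gate for $\min(0,-o_k)$. A linear gate takes one slot. A gate $\min(0,v)$ takes five. The first four store $0,0,v,0$. The fifth stores $\min(0,v')$, where $v'$ is the second difference of the terms in the first three. Only these fifth slots have $\chi_j\ne0$.
4. After padding with slots storing 0 if needed, $m$ slots store the outputs of $F$, and slots $N-2$ and $N-1$ store 0.

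At odd times, type 1 uses $x_t=x_{t-1}+(x_{t-1}-x_{t-3})/2$. Type 2 uses $x_t=x_{t-1}+x_{t-2}-x_{t-3}$, except that immediately after the slot holding $\min(0,-o_k)$, it also subtracts that slot's content.

These rules look back at most $n-3$ terms, and commute with adding a constant to all terms. In type 2 they also commute with adding a constant to the odd terms alone. In type 1, the three terms read by a $\chi_j$ are not read afterwards. So we have a recurrence of the required type.

*The computation.* In the rest of this proof, implied constants may depend on $n$ and $\rho$, but not on $D$, $p$ or the time. Each stored content has error at most 2, and every gate is Lipschitz. Hence $\|y_{k+1}-F(y_k)\|\le E$ for a constant $E$.

Take $\bar y$ from Lemma 2 and put $\bar g=D\bar y(1)/2$. Set $\bar x_t=(4n+t)\bar g$, adding the entries of $\bar y$ in the $m$ state slots. With $E$ chosen large enough, $\|y_0-\bar y\|\le E$. Thus Lemma 2 applies to every solution.

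*Regularity.* Let $B$ be the piecewise linear function interpolating the terms in slot 1 of successive sweeps, continued linearly to the left. Its first slope is $\bar g+O(1)$, and the piece starting in sweep $k+1$ has slope $Du_k/2+O(1)$. By Lemma 2(i), the even terms of sweep $k$ are within $O(u_k)$ of $B$.

For $t\ge n$ in sweep $k$, set $z_t=B(t-n)$ and $g_t=Du_k/2$. In type 1 set $\delta_t=0$. In type 2 set
$$\delta_t=\bar g+\sum_{i<k}\max(0,o_i)-g_t.\tag{2}$$
In type 2, summing the rule for odd times gives $x_s-x_{s-1}=g_t+\delta_t+O(u_k)$ for odd $s\ge3$ with $|s-t|\le n$. Here the accumulated error $O(k+1)$ is absorbed using $u_k\ge k+1$.

By Lemma 2(i), every slope of $B$ on $[t-4n,t+1]$ differs from $g_t$ by at most
$$\big(C_n(\rho-1)+O(1/D)\big)g_t,$$
where $C_n$ depends only on $n$. The two distances in Definition 3 therefore satisfy a bound of the same form. Choose $\rho$ close to 1, and then $D$ large, so that these bounds are at most $g_t/400$.

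The function $B$ is increasing and $B(-3n)>0$. The slope estimate then gives $z_t\ge ng_t$. Summing the slopes gives
$$z_t=\tfrac12nD\,U_k+O(Du_k).\tag{3}$$
Together these imply that $z_t$ lies between two positive constant multiples of $DU_k$. In particular, $z_t\to\infty$. By (2), $-g_t\le\delta_t\le\bar g+O(U_k)$. Since $z_t\ge B(0)\ge3n\bar g$, the upper bound is at most $z_t$ for large $D$. Thus the triples are admissible.

Parts (i) and (ii) now follow from Lemma 2(ii). Under the assumption of (iii), Lemma 2 gives $u_k/U_k\to0$ and $\sum_{i<k}\max(0,o_i)/U_k\to\theta$. By (2) and (3), part (iii) holds with $\gamma=2/(nD)$. □

## 4 Expressing a Recurrence in Terms of Preference Inputs

The main result of this section is that training follows any recurrence whose solutions are all regular.

**Proposition 2** *Fix the loss, $\kappa$, and a recurrence of type 1 or 2. Given rational initial values, all at least 2, for which every solution is regular, one can compute a list $\Lambda$ satisfying the hypotheses of Lemma 1 such that the following holds.*

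*Consider any run of a coordinate method or, for type 1, of rescaled descent with bound $\kappa$. It is well defined, and there is a solution such that, for all $t\ge n$,*
$$\|w_t-X_t\|\le g_t/400,\qquad L(w_t)=O(e^{-z_t/4}).$$
*The coordinate methods all choose their coordinates in cyclic order.*

We first construct the inputs and then prove two lemmas about them. Unless stated otherwise, implied constants now depend only on the recurrence and $\kappa$.

### 4.1 The Inputs

For each $j$ we define a set $\Pi_j$ of *selectors*. For type 1, let $\Pi_j=\{\pi_j\}$ with $\pi_j=e_{j+1}$, and let $\sigma=1$.

For type 2, put $\bar e_i=e_i$ for even $i$, and $\bar e_i=(e_{i-1}+e_{i+1})/2$ for odd $i$. Let $\sigma=-20$ and $\Pi_j=\{\pi_j,\pi'_j\}$, where
$$\pi_j=8e_{j+1}-4e_{j+3}-4e_{j+5}+\bar e_{j+4},\qquad \pi'_j=4e_{j+1}-2e_{j+7}-2e_{j+9}+\bar e_{j+8}.$$

Direct inspection gives the following properties for every $\pi\in\Pi_j$.

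- (P1) $\pi(j)=0$ and $\pi\cdot\mathbf 1=1$. In type 2, also $\pi\cdot\mathbf 1_{\rm odd}=0$.
- (P2) $\sum_{i=1}^ni\,\pi(j+i)=\sigma$, and $\sum_{i=1}^s\pi(j+i)\ge1$ for $1\le s\le n$. Also $\sum_i|\pi(i)|\le17$.
- (P3) $\pi(j+1)\ge\max(1,2|\pi(i)|)$ for $i\ne j+1$. For each such $i$, some selector in $\Pi_j$ vanishes at $i$.

Let $M$ be a large integer. The family $\Lambda_j$ consists of
$$M\pi_j+c_j,\qquad M\pi_j-c_j,\qquad M\pi_j-c_j+2\chi_j,\qquad M\pi\quad(\pi\in\Pi_j).\tag{4}$$
The *main inputs* are these families together with, in type 2, the vectors $Me_1,\dots,Me_n$.

Further inputs load the initial values. Let $\zeta$ minimise $\ell(2s)+\ell(-s)$. The signs of the derivative at 0 and 1 show that $0<\zeta<1$. Choose rationals $q_j\in(0,1)$ with $|\zeta/q_j-\bar x_j|<1$.

For a large integer $K$, let $\Gamma_0$ consist of $K^{2n}$ copies of $Ke_1$. For $1\le j<n$, let $\Gamma_j$ consist of $K^{2(n-j)}$ copies of each of
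$$Ke_{j+1}+2q_je_j,\qquad Ke_{j+1}-q_je_j.$$

The list $\Lambda$ consists of the main inputs and all the $\Gamma_j$. We choose $M$ first, depending only on the recurrence and $\kappa$, and then $K$. Every main input has coordinate sum $M$, so Lemma 1 applies when $K\ge M+1$. For large $K$, we also have $\max_\lambda|\lambda(j)|=K$ for all $j$. The edge rule then simply chooses the largest $|\partial_jL|$.

### 4.2 Two Lemmas

Near a staircase, a single family dominates the loss and its gradient.

**Lemma 3** *For sufficiently large $M$, and then sufficiently large $K$, the following holds. Let $(z,g,\delta)$ be admissible, let $\|w-S_j(z,g,\delta)\|\le g/200$, and put $h=z+\sigma g$. Then:*

*(i) every $\lambda\in\Lambda_j$ satisfies $|\lambda\cdot w-Mh|\le Mg/5$ and $\lambda\cdot w\ge Mz/4$;*

*(ii) for every $\lambda\in\Lambda_j$,*
$$\sum_{\mu\in\Lambda\setminus\Lambda_j}(1+\|\mu\|)e^{-\mu\cdot w}\ \le\ e^{-Mh-3Mg/4}\ \le\ \frac{\psi(\lambda\cdot w)}{M^2g}.$$

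**Proof:** Let $\pi\in\Pi_{j-s}$ with $0\le s<n$. By (P1) and (P2),
$$\pi\cdot S_j(z,g,\delta)=z+g\Big(\sigma-s+n\sum_{i=1}^s\pi(j-s+i)\Big).$$
This equals $h$ if $s=0$, and is at least $h+g$ otherwise. In type 2, every coordinate of the staircase is also at least $z-g\ge h+g$. Replacing the staircase by $w$ changes these values by less than $g/10$.

All the $c_i$ and $\chi_i$ are orthogonal to $z\mathbf 1+\delta\mathbf 1_{\rm odd}$, so their products with $w$ are $O(g)$. This proves (i), using $z\ge30g$. It also shows that each main input outside $\Lambda_j$ has product at least $Mh+4Mg/5$ with $w$. There are $O(1)$ such inputs, each of norm $O(M)$.

Every coordinate of $w$ lies in $[z/2,4z]$. The lists $\Gamma_i$ therefore contribute at most
$$O(K^{2n+1})\,e^{-(K/2-4)z}$$
to the sum in (ii). For large $K$ this is at most $e^{-2Mz}\le e^{-Mh-Mg}$, uniformly over $z\ge1$. The first inequality of (ii) follows. The second follows from (i) and (1), uniformly over $g\ge1$. □

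We normalise the direction at step $t$ so that $d(t)=1$. The arguments below show that this is always possible.

**Lemma 4** *Fix $M$ and the initial values. As $K\to\infty$, uniformly over all the methods, the first $n-1$ steps are well defined and*
$$w_{n-1}\to(\zeta/q_1,\dots,\zeta/q_{n-1},0).$$
*The direction at step $n$ is $e_n+O(1/K)$. The coordinate methods choose $1,\dots,n$ in order. All these estimates are effective.*

**Proof:** Here constants may also depend on $M$ and the initial values. We prove by induction on $j<n$ that
$$w_j(i)=\zeta/q_i+O(1/K)\quad(i\le j),\qquad w_j(i)=O(1/K^2)\quad(i>j).$$
This holds for $j=0$. Assume it for $j$, and put $R=K^{2(n-j)}$.

At $w_j$, the main inputs contribute $O(1)$ to the loss and gradient. The lists $\Gamma_i$ with $i<j$ contribute amounts exponentially small in $K$. Every input in the other $\Gamma_i$ has bounded product with $w_j$. Hence $-\partial_{j+1}L$ is positive and of order $RK$. The earlier partial derivatives are $O(R)$, and the later ones are $O(R/K)$.

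The edge rule thus chooses $j+1$. So does the greedy rule: setting $w(j+1)=1$ leaves loss $O(R/K^2)$, while any change to another coordinate leaves $\Gamma_j$ with loss at least a constant times $R$. For all the methods, the next direction satisfies
$$d(j+1)=1,\qquad d(i)=O(1/K)\quad(i\le j),\qquad d(i)=O(1/K^2)\quad(i>j+1).$$

If $j+1=n$, we are done. Otherwise, put $q=q_{j+1}$ and parametrise the search line by $x=w(j+1)$. For $|x-\zeta/q|\le1/2$, the list $\Gamma_j$ is now exponentially negligible too, and the derivative of $L$ along the line is
$$\frac R{K^2}\left(\frac{\mathrm d}{\mathrm dx}\big[\ell(2qx)+\ell(-qx)\big]+O(1/K)\right).$$
The bracketed function has positive second derivative and is minimised at $\zeta/q$. By convexity, the minimum of $L$ on the whole line is attained at $x=\zeta/q+O(1/K)$. This completes the induction. Every constant used is obtained by bounding explicit functions on computable bounded intervals. □

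### 4.3 Proof of Proposition 2

Take $K$ large enough for Lemmas 3 and 4, and set $x_s=w_{n-1}(s)$ for $s<n$. For $t\ge n$ we will set $x_t=w_t(t)$ and show that this extends the solution.

Any finite initial part of a solution extends to an infinite one. We can therefore apply regularity to every permitted choice of $x_t$. Put $\hat g_t=x_{t-1}-x_{t-3}$. By regularity, $\hat g_t$, $\hat g_{t+1}$ and any associated $g_t$ are within a factor 3 of each other.

At step $t$, write $j$ for its coordinate modulo $n$. Call the direction $d$ *good* if $d(j)=1$ and:

- $|d(j+1)|\le M^{-2}/\hat g_t$;
- $|d(i)|\le M^{-1/2}$ when $\chi_{j-1}(i)\ne0$;
- $|d(i)|\le M^{-1/2}/\hat g_t$ for all other $i\ne j$.

We prove by induction that every direction from step $n$ onwards is good, and equals $e_j$ for the coordinate methods. Lemma 4 gives this at step $n$, for a computable choice of $K$.

*Movement of the other coordinates.* Consider the segment of the search line on which
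$$|w(j)-f_j(X_{t-1})|\le2.\tag{5}$$
For the coordinate methods, no other coordinate moves. For rescaled descent with $t>n$, regularity and the bounds from earlier steps show that coordinate $j$ moves by $O(\hat g_t)$. A good direction therefore moves the terms just spent by $O(M^{-1/2}\hat g_t)$, and the other stored terms by $O(M^{-1/2})$. At $t=n$ the same displacement bounds follow from Lemma 4 by increasing $K$.

A term is stored for only $n$ steps. Its total displacement is thus $O(M^{-1/2})$ while it is unspent, and $O(M^{-1/2}\hat g_t)$ afterwards. In type 1, spent terms are not read again.

For large $M$, every point $w$ of (5) consequently has two properties. First, $|f_j(w)-f_j(X_{t-1})|<1$. Second, with $x_t=w(j)$, we have $\|w-X_t\|\le g_t/400$. Hence Lemma 3 applies throughout the segment.

*The line search.* Put
$$\xi=w(j)-f_j(w),\qquad W=\exp\big(-M\pi_j\cdot w-\min(0,\chi_j\cdot w)\big).$$
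By continuity, the segment contains points with $\xi=-1$ and $\xi=1$.

The first input of (4) has $j$th coordinate $1$, and $e^{-\lambda\cdot w}=We^{-\xi}$. The next two have $j$th coordinate $-1$, and the larger of their values of $e^{-\lambda\cdot w}$ is $We^\xi$. The remaining inputs of $\Lambda_j$ vanish at $j$. By (1), the contribution of $\Lambda_j$ to $-\partial_jL$ is
$$\text{at least }(e/2-2/e)W>W/2\quad\text{at }\xi=-1,$$
$$\text{at most }(1/e-e/2)W<-W/2\quad\text{at }\xi=1.$$

By Lemma 3(ii), the inputs outside $\Lambda_j$ contribute $O(M^{-2})W$ to the derivative along $d$. If $d\ne e_j$, we are in type 1. At the two points, each $\lambda\in\Lambda_j$ then has $\psi(\lambda\cdot w)\le eW$, and goodness gives $\lambda\cdot d=\lambda(j)+O(M^{-1/2})$.

For large $M$, these corrections do not change either sign. By strict convexity, the minimum on the whole line exists, is unique, and lies in (5). Thus $x_t=w_t(j)$ extends the solution. The bound on $L(w_t)$ follows from Lemma 3.

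It remains to check the next direction. Write $(z,g,\delta)$ for a triple at time $t$, and $h=z+\sigma g$.

*The edge rule.* By (P3), every $\lambda\in\Lambda_j$ satisfies $\lambda(j+1)\ge M$ and $|\lambda(i)|\le\lambda(j+1)/2+O(1)$ for $i\ne j+1$. Lemma 3(ii) then shows that $|\partial_{j+1}L(w_t)|$ is strictly the largest absolute partial derivative.

*The greedy rule.* By (P3), changing any coordinate other than $j+1$ leaves the loss of some input $M\pi\in\Lambda_j$ unchanged. The total loss remains at least $\frac12e^{-Mh-Mg/5}$.

Setting coordinate $j+1$ to the next term of the solution instead gives a point within $g/200$ of $S_{j+1}(z+g,g,\delta)$. By Lemma 3, its loss is $O(e^{-Mh-4Mg/5})$. For large $M$, the greedy rule therefore chooses $j+1$.

*Rescaled descent.* We are in type 1. Put $A=\sum_{\lambda\in\Lambda_j}\psi(\lambda\cdot w_t)$. By (4) and Lemma 3(ii),
$$-\nabla L(w_t)=A\,(Me_{j+1}+ac_j+b\chi_j+\nu),\tag{6}$$
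where $|a|\le1$, $0\le b\le2$ and $\|\nu\|\le M^{-2}/g$.

Exact line search makes (6) orthogonal to $d$. Since $\chi_j$ reads no term spent by $\chi_{j-1}$, goodness gives
$$c_j\cdot d=1+O(M^{-1/2}),\qquad \chi_j\cdot d=O(M^{-1/2}/g),\qquad Md(j+1)=O(M^{-1}/g).$$
It follows that $a=O(M^{-1/2}/g)$.

Rescaling changes ratios of gradient entries by a factor of at most $\kappa^2$. Recall that $c_j$ and $\chi_j$ vanish at $j+1$ and $j+2$. By (6), the next direction, normalised at $j+1$, has entry $O(M^{-3}/g)$ at $j+2$. Its entries are $O(M^{-1})$ where $\chi_j\ne0$, and $O(M^{-1}/g)$ at all remaining coordinates other than $j+1$. For large $M$ it is good, completing the induction. □

## 5 Undecidability of Inference

Here we combine the two constructions and derive their consequences.

### 5.1 Proofs of the Main Results

**Proof of Theorem 1**

Apply Propositions 1 and 2 with type 1. Lemma 1 identifies the rescale-optimal vector, and (i) holds because $z_t\to\infty$. Also,
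$$\|w_t-S_t(z_t,g_t,0)\|\le g_t/200.$$
If $p$ does not halt, then $g_t/z_t\to0$. Hence $w_t/z_t\to\mathbf 1$, proving (ii).

If $p$ halts, then for large $t$,
$$w_t(t)-w_t(t+1)\ge(n-2)g_t\ge4\eta z_t,\qquad 0<w_t(t+1)\le2z_t.$$
Thus $w_t(t)\ge(1+2\eta)w_t(t+1)$, which keeps the direction away from $\mathbf 1$. Take $\alpha=(1+\eta)e_1$ and $\beta=e_n$. Then $\alpha\gg_\Lambda\beta$, but $w_t\cdot\beta>w_t\cdot\alpha$ at all large multiples of $n$. □

**Proof of Theorem 2**

Apply Propositions 1 and 2 with type 2. The three methods all choose coordinates cyclically, so their runs coincide. As above, Lemma 1 applies and $L(w_t)\to0$. If $p$ prints an infinite sequence converging to $\theta$, then $g_t/z_t\to0$ and $\delta_t/z_t\to\gamma\theta$. Therefore $w_t/z_t\to\mathbf 1+\gamma\theta\,\mathbf 1_{\rm odd}$. □

### 5.2 Consequences

**Corollary 1** *Fix either loss, and either gradient descent or a coordinate method, with exact line search. For some fixed $n$, it is undecidable whether the run converges in direction to the maximum margin vector, and whether it prefers $\alpha$ to $\beta$ in the limit. For each fixed $\kappa$, it is also undecidable whether all runs of rescaled descent with bound $\kappa$ prefer $\alpha$ to $\beta$ in the limit.*

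*These statements hold even for consistent rational inputs with a unique rescale-optimal vector, on which the runs are well defined and the loss tends to zero.*

**Proof:** For the inputs of Theorem 1, each property holds exactly when $p$ does not halt. □

For the coordinate methods, one list of inputs is enough.

**Corollary 2** *For either loss, there is a consistent rational list $\Lambda$ on which the three coordinate methods converge in direction to a non-computable unit vector. For this fixed $\Lambda$, limiting preference between rational alternatives is undecidable.*

**Proof:** Let $\theta$ be the sum of $4^{-p-1}$ over all halting programs $p$. This number is not computable, and in particular is irrational. A program can print a sequence converging to it by simulating all programs in parallel. Apply Theorem 2 to that program.

The first two coordinates of the limit have ratio $1+\gamma\theta$, so the limit is not computable. For rational $q$, the run prefers $e_1$ to $(1+\gamma q)e_2$ in the limit exactly when $q<\theta$. Deciding this for all $q$ would compute $\theta$. □

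In particular, this limit is not the solution of any optimisation problem whose solution can be computed to arbitrary precision. By contrast, the maximum margin vector for rational inputs is rational.

**Corollary 3** *Fix either loss and a real number $r>0$. The following conditions are equivalent.*

*(i) For some consistent rational $\Lambda$, the cyclic method has a well-defined run that converges in direction and satisfies $w_t(1)/w_t(2)\to r$.*

*(ii) The number $r$ is limit-computable.*

**Proof:** Assume (i). Each step finds the unique zero of a computable strictly increasing function. Thus $w_t$ can be computed to any precision from $t$, and (ii) follows.

Assume (ii), and choose a positive rational $q$ with $1<qr<1+\gamma$. The number $\theta=(qr-1)/\gamma$ lies in $(0,1)$ and is the limit of a sequence printed by some program. Theorem 2 gives a run with limiting ratio $qr$. Multiplying the first feature by $q$ changes the ratio to $r$. □

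## 6 Discussion

We have shown that exact line search can make a linear preference learner perform arbitrary computations while its loss decreases to zero. This happens even when the maximum margin vector is the same under all rescalings. Making a training method invariant to rescaling therefore does not ensure that its limiting preferences respect $\gg_\Lambda$, or that they can be computed at all.

These are worst-case results. The number of features is fixed but large. There are at most $8n$ distinct inputs, but those that load the program are repeated many times. The steps grow without bound, so the proofs do not cover fixed learning rates, shrinkage, or AdaBoost with $\pm1$ features. The bound $\kappa$ in Theorem 1 is fixed before the inputs are constructed.

It would be interesting to know how few features suffice, whether undecidability survives a fixed shrinkage factor, and which checkable conditions on the inputs force training with exact line search to converge to a rescale-optimal direction.
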